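# Guarded Quantifiers or All Quantifiers: Interpolation in Regular Fragments of Presburger Arithmetic with Uninterpreted Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantifier-free Presburger arithmetic with uninterpreted predicates or functions is not closed under Craig interpolation. Brillout, Kroening, Rümmer and Wahl restored closure by adding guarded quantifiers, obtaining the logics PAID+UP and PAID+UF. We ask which other restrictions of quantification would have worked. Call a first-order fragment *regular* if it contains the atoms and is closed under Boolean connectives, subformulae, and substitution for uninterpreted symbols. We prove that over the integers PAID is, up to expressive power, the only regular fragment closed under interpolation. Over all models of Presburger arithmetic there are exactly two: PAID and the full logic. With predicates only, and with computable closure operations, the decidable regular fragments correspond to the sets of primes. Finally, deciding whether a PAID formula has a uniform interpolant is $\Sigma^0_2$-complete.

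## 1 Introduction

A *Craig interpolant* for an unsatisfiable conjunction $A\wedge B$ is a formula that follows from $A$, contradicts $B$, and mentions only uninterpreted symbols common to both [2]. Model checkers use interpolants as candidate invariants and insert them into later queries. They therefore need an assertion language that contains interpolants for its own formulae.

For Presburger arithmetic with uninterpreted predicates (UP) or functions (UF), the quantifier-free language is too small. Brillout et al. [1] show that $2c\doteq y\wedge p(c)$ and $2d\doteq y\wedge\neg p(d)$ have no quantifier-free interpolant. They repair the defect with *guarded* quantifiers, whose variable is determined by a linear equation. The resulting logic, PAID, is decidable and closed under interpolation. In the equivalent form of division by literals, it remains the standard remedy [3, 4].

A guard leaves at most one value for the quantified variable, and one might hope for a more generous restriction. One could allow quantifiers over intervals or other Presburger sets, or add particular quantified properties such as sortedness or injectivity. The aim of this paper is to determine all the choices that work.

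We consider every fragment that contains the atoms and is closed under Boolean connectives, subformulae and substitution, and call such fragments *regular*. Closure under subformulae is what a sequent calculus needs in order to stay within the fragment. Closure under substitution says that an uninterpreted symbol may be replaced by a definition. No form is prescribed for the quantifiers.

The main step is a dichotomy for a single existential formula. Either a bounded number of adaptive queries to the predicates and functions decides it, and then it belongs to PAID up to equivalence. Or it has arbitrarily long arithmetic progressions of compatible witnesses, and then it can simulate quantification over an interval. Two applications of interpolation turn this simulation into unrestricted quantification.

In summary, we prove the following. Fragments are compared by expressive power.

- Over the integers, PAID is the only regular fragment closed under interpolation. Over all models of Presburger arithmetic, PAID and the full logic are the only two. This holds for UP and for UF, and does not assume decidability (Thm. 2).
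- If its closure operations are computable, a regular fragment strictly above PAID has no complete calculus over the integers (Thm. 9).
- For UP, the regular fragments below PAID are obtained by choosing the primes allowed in guards (Thm. 10).
- Over the integers, deciding which side of the dichotomy a formula with one bounded quantifier lies on is $\Sigma^0_2$-complete. So is the existence of uniform interpolants in PAID (Thm. 11).

## 2 Background

### 2.1 Presburger Arithmetic with Uninterpreted Symbols

We follow the notation of [1]. QPA is first-order logic over linear integer terms, with atoms $t\doteq0$, $t\le0$ and $\alpha\mid t$ for positive literals $\alpha$. QPA+UP adds uninterpreted predicates. QPA+UF, in this paper, adds both predicates and functions. There are infinitely many symbols of each arity. Constants and free variables are treated alike, and both count as uninterpreted symbols.

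Throughout, X stands for UP or UF. The quantifier-free part of QPA+X is PA+X. The logic PAID+X allows only the guarded quantifiers

$$\exists x.\,(\alpha x+t\doteq0\wedge\phi),\qquad \forall x.\,(\alpha x+t\not\doteq0\vee\phi),\tag{1}$$

where $\alpha>0$ and $x$ does not occur in $t$. We use floor division $t\div\alpha$ and conditional terms $\mathit{ite}(\phi,s,t)$ as abbreviations. PAID+X has the same expressive power as the quantifier-free formulae that may use them.

*Semantics.* In the *standard semantics*, used in [1], the universe is $\mathbb Z$. In the *general semantics* it is any model of the first-order theory of $(\mathbb Z,0,1,+,\le)$, so that validity means first-order provability from the Presburger axioms. In both, uninterpreted symbols are interpreted arbitrarily. All notions below refer to one fixed semantics, and statements hold for either choice unless we say otherwise. A formula is *guardable* if it is equivalent to a PAID+X formula.

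We use the following known facts.

- **(P1)** Presburger arithmetic is complete and decidable, and has quantifier elimination. Its definable subsets of $\mathbb Z^m$ are the finite unions of *linear sets* $y_0+\mathbb Ng_1+\dots+\mathbb Ng_s$ [5].
- **(P2)** For each QPA formula $\theta(\bar z,\bar w)$ there are quantifier-free terms $\bar\tau(\bar z)$, using $\div$ and $\mathit{ite}$, such that $\exists\bar w.\theta$ implies $\theta(\bar z,\bar\tau(\bar z))$. Indeed, the least witness in a definable well-order is a definable function, and such functions are piecewise affine [6].
- **(P3)** Validity of PAID+X formulae is decidable, and is the same in both semantics. Ackermann's reduction turns it into the truth of a QPA sentence.
- **(P4)** Every unsatisfiable pair of PAID+X formulae has a PAID+X interpolant [1, Cor. 7 and Thm. 10]. To combine predicates with functions, encode $p(\bar t)$ as $f_p(\bar t)\doteq0$, and replace $f_p(\bar x)$ by $\mathit{ite}(p(\bar x),0,1)$ in the interpolant.
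- **(P5)** In the general semantics, every unsatisfiable pair of QPA+X formulae has a QPA+X interpolant. This follows from compactness and Craig's theorem [2].

### 2.2 Regular Fragments

Let $L$ be a set of QPA+X formulae. A formula is *expressible* in $L$ if it is equivalent to a member of $L$. We write $L\preceq L'$ if all members of $L$ are expressible in $L'$, and $L\equiv L'$ if the converse holds too.

**Definition 1.** $L$ is a *regular fragment* if the following hold.

- **(R1)** Atoms, and Boolean combinations of expressible formulae, are expressible.
- **(R2)** Subformulae of members of $L$ are expressible.
- **(R3)** Substitution instances of expressible formulae are expressible. A substitution may replace predicates $p(\bar x)$ by expressible formulae. It may replace functions $f(\bar x)$ and constants by terms $t$ for which $q(t)$ is expressible, where $q$ is a fresh unary predicate. Replacements may contain further parameters, and variable capture is avoided.

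$L$ is *closed under interpolation* if every unsatisfiable pair of expressible formulae has an expressible interpolant.

The logics PA+X, PAID+X and QPA+X are regular. So is the fragment whose quantifiers range over intervals with terms as end points. To check the clause on terms in these examples, note that $\chi(t)$ is obtained from $q(t)$ by substituting $\chi$ for $q$. Regularity does not presuppose division, since $q(y\div2)$ is not expressible in PA+X.

## 3 Interpolation in Regular Fragments

**Theorem 2 (Classification).** *Let $L$ be a regular fragment of QPA+X.*

1. *In the standard semantics, $L$ is closed under interpolation if and only if $L\equiv$ PAID+X.*
2. *In the general semantics, $L$ is closed under interpolation if and only if $L\equiv$ PAID+X or $L\equiv$ QPA+X.*

### 3.1 Guarded Quantifiers are Necessary

The first step generalises the counterexample of [1].

**Lemma 3.** *If a regular fragment $L$ is closed under interpolation, then PAID+X $\preceq L$.*

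*Proof.* Let $\phi(x)$ be expressible, and let $c,d$ be fresh constants. Take an expressible interpolant $I$ for

$$\alpha c+t\doteq0\wedge\phi(c)\qquad\text{and}\qquad\alpha d+t\doteq0\wedge\neg\phi(d).$$

If $\alpha\mid t$, the guard has exactly one solution, and $I$ has the truth value of $\phi$ at that solution. Hence $\exists x.(\alpha x+t\doteq0\wedge\phi)$ is equivalent to $(\alpha\mid t)\wedge I$. The claim follows by induction on formulae. □

### 3.2 Formulae that are not Guardable

A quantifier with a large range need not take us outside PAID.

*Example 4.* Over the integers, the formula

$$\exists x.\,\big(0\le x<y\wedge p(0)\wedge\neg p(y)\wedge p(x)\wedge\neg p(x+1)\big)$$

is equivalent to $0<y\wedge p(0)\wedge\neg p(y)$. In the general semantics the equivalence fails: let $y$ be positive and nonstandard, and let $p$ hold exactly of the standard integers. By (P3), the formula is not guardable in that semantics. □

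Theorem 11 will show that no algorithm recognises guardable formulae over the integers. Nevertheless, every failure of guardability has the same consequence.

**Lemma 5.** *Let $L$ be a regular fragment containing a formula that is not guardable. If X = UF, assume also PAID+UF $\preceq L$. Then there are an integer $D>0$, a constant $n$ and a formula $P$ such that*

1. *$P\wedge n\doteq k$ is satisfiable for every $k\in\mathbb N$, and*
2. *$P\wedge\forall j\in[0,n].\,q(Dj)$ is expressible in $L$, where $q$ is a unary predicate not occurring in $P$.*

The proof is in Appendix A. It starts with an existential formula $F$ and a structure in which $F$ is false. For each $j$ at which $q(Dj)$ fails, it writes a witness for $F$ into the structure. The formula $P$ guarantees that these witnesses do not destroy one another.

*Example 6.* Let $F=\exists x.(0\le x<y\wedge f(x+1)<f(x))$, so that $\neg F$ says that $f$ is sorted on $[0,y]$. Put $P=\neg F\wedge2n<y$. Let $f'$ agree with $f$, except that $f'(2j)=1$ and $f'(2j+1)=0$ whenever $j\in[0,n]$ and $\neg q(2j)$. This is a definition by cases. The formula $P\wedge\neg F[f:=f']$ is equivalent to $P\wedge\forall j\in[0,n].\,q(2j)$. □

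In general, the background structure cannot be given by an explicit definition. For instance, $\neg F$ might say that $p$ is the set of powers of two. For this reason $P$ retains the uninterpreted symbols of $F$.

### 3.3 From One Unguarded Quantifier to All Quantifiers

One application of interpolation removes $P$, and a second removes the bound $n$.

**Lemma 7.** *Let $L$ be regular and closed under interpolation. If $L$ contains a formula that is not guardable, then $\forall j\in[0,n].\,q(j)$ is expressible in $L$.*

*Proof.* Write $U$ for $\forall j\in[0,n].\,q(j)$. By Lem. 3 we may apply Lem. 5 and then substitute $q(z\div D)$ for $q(z)$. So $P\wedge U$ is expressible. Let $I$ be an expressible interpolant for

$$P\wedge U\qquad\text{and}\qquad 0\le c\le n\wedge\neg q(c),$$

with $c$ fresh. Then $I$ contains only $n$ and $q$, and $I\Rightarrow U$. Moreover $P\Rightarrow(U\to I)$, and the two sides of this implication share only $n$.

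We claim that $n\ge0$ implies $U\to I$. In the standard semantics, every interpretation of $q$ and of $n\geq0$ extends to a model of $P$, by Lem. 5(1). In the general semantics, (P5) gives a QPA formula $\chi(n)$ with $P\Rightarrow\chi\Rightarrow(U\to I)$. By Lem. 5(1), $\chi(k)$ is true for all $k\in\mathbb N$. Hence $\forall x\ge0.\,\chi(x)$ holds in $\mathbb Z$, and so in every model. This proves the claim.

Thus $U$ is equivalent to $n<0\vee I$. □

**Lemma 8.** *Let $L$ be regular and closed under interpolation. If $\forall j\in[0,n].\,q(j)$ is expressible in $L$, then $L\equiv$ QPA+X.*

*Proof.* The formulae

$$A=\ 0\le c\wedge q(c)\wedge\forall x\in[0,c].\,p(x),\qquad B=\ 0\le d\wedge\neg p(d)\wedge\forall x\in[0,d].\,\neg q(x)$$

are expressible. They contradict each other at $c$ if $c\le d$, and at $d$ otherwise. Let $I[p,q]$ be an expressible interpolant. The instance $I[\mathit{true},\mathit{false}]$ is a Presburger sentence, so it has the same truth value in all structures.

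Let $\phi(x)$ be expressible, and put $\phi^+(x)=(x\ge0\wedge\phi(x))$. If $\phi^+$ has a witness, then $I[\mathit{true},\phi^+]$ is true, because $A\Rightarrow I$. Likewise $I[\neg\phi^+,\mathit{false}]$ is false, because $B\Rightarrow\neg I$. If $\phi^+$ has no witness, both instances have the value of $I[\mathit{true},\mathit{false}]$. Therefore $\exists x.\phi^+$ is equivalent to

- $I[\mathit{true},\phi^+]$, if $I[\mathit{true},\mathit{false}]$ is false;
- $\neg I[\neg\phi^+,\mathit{false}]$, if $I[\mathit{true},\mathit{false}]$ is true.

In either case it is expressible. Applying this also to $\phi(-x)$ shows that $\exists x.\phi$ is expressible. By induction, all formulae are. □

*Proof of Theorem 2.* By Lemmas 3, 7 and 8, a regular fragment closed under interpolation is equivalent to PAID+X or to QPA+X. The former is closed under interpolation in both semantics, by (P3) and (P4). The latter is closed in the general semantics, by (P5).

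It remains to exclude QPA+X in the standard semantics, for which a classical argument suffices (cf. [7]). Over $\mathbb Z$, the formula

$$\mathit{Pow}(p)=\ \forall x.\,\big(p(x)\leftrightarrow(x\doteq1\vee(x>1\wedge2\mid x\wedge p(x\div2)))\big)$$

says that $p$ is the set of powers of two. An interpolant for $\mathit{Pow}(p)\wedge p(y)$ and $\mathit{Pow}(q)\wedge\neg q(y)$ would define this set in QPA, contrary to (P1). □

Condition (R3) cannot be omitted. The Boolean combinations of PAID+UP formulae and sentences $\forall x.p(x)$ satisfy (R1) and (R2), and are closed under interpolation. To see this, distinguish cases by the truth values of these sentences, and replace $p$ by *true* where $\forall x.p(x)$ holds. A sentence $\neg\forall x.p(x)$ never affects the satisfiability of a PAID+UP formula, so (P4) applies in each case.

## 4 Decision Problems

### 4.1 Decidable Regular Fragments

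Call a regular fragment $L$ *effective* if one can compute members of $L$ that express given atoms, Boolean combinations of members, and results of substituting members for predicates in members.

**Theorem 9.** *Let $L$ be an effective regular fragment containing a formula that is not guardable. If X = UF, assume also PAID+UF $\preceq L$. Then validity of $L$-formulae is undecidable. In the standard semantics it is not even semi-decidable, so $L$ has no sound and complete calculus.*

The proof, in Appendix B.1, substitutes a description of a counter machine for $q$ in Lem. 5.

For predicates we can also describe everything below PAID. Given a set $S$ of primes, let PAID$_S$+UP allow the quantifiers (1) only when all prime factors of $\alpha$ lie in $S$. This is an effective regular fragment, and validity of its formulae is decidable by (P3). The empty set gives the expressive power of PA+UP.

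**Theorem 10.** *Every regular fragment $L\preceq$ PAID+UP is equivalent to PAID$_S$+UP for exactly one set $S$ of primes. In particular, this holds for every effective regular fragment of QPA+UP with decidable validity.*

The first sentence is proved in Appendix C. The second follows from it and Thm. 9.

### 4.2 Guardability and Uniform Interpolants

Let $A$ be a PAID+X formula and $c$ a constant. Consider the PAID+X consequences of $A$ that use only symbols of $A$ other than $c$. A *uniform interpolant* for $A$ and $c$ is such a consequence that implies all the others. Uniform interpolants can fail to exist in integer arithmetic with uninterpreted symbols [8]. We determine how hard it is to tell when they exist.

**Theorem 11.** *It is $\Sigma^0_2$-complete to decide whether a given PAID+X formula $A$ and constant $c$ have a uniform interpolant. This holds already for quantifier-free formulae $A=(1\le c\le y\wedge\phi)$ whose only symbols are $c$, $y$ and one unary predicate. For these formulae, a uniform interpolant exists if and only if $\exists c.A$ is guardable in the standard semantics.*

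The proof is in Appendix B.2.

## 5 Related Work and Conclusion

**Related work.** Brillout et al. [1] prove that guarded quantifiers suffice for interpolation. Bruttomesso et al. [3] explain the role of division through equality interpolation and strong amalgamation. Rümmer [4] surveys the area. These works study particular languages, and we know of no earlier classification of the interpolating fragments of QPA+UP or QPA+UF.

The closest results in spirit are those of ten Cate [9] and of ten Cate and Comer [10]. They identify the least interpolating extensions of several modal and first-order logics. For example, full first-order logic is the least such extension of the two-variable fragment. We borrow from them the use of substitution closure, and the idea of obtaining quantifiers as interpolants. Their arguments start from specified quantifiers. Here we must start from an arbitrary formula that is not guardable, which is the purpose of Lem. 5.

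Downey [11], Halpern [12] and Horbach et al. [13] prove undecidability for Presburger arithmetic with a unary predicate and for its prefix classes. Theorem 9 extends undecidability to every effective regular fragment of QPA+UP not contained in PAID+UP. The encoding of counters by prime powers is Minsky's [14]. The query procedure in Appendix A.2 adapts the familiar arguments relating decision trees, certificates and block sensitivity [15, 16].

For arrays, the array property fragment is decidable [17], but its alternation-free version lacks interpolation [18]. Several array languages with difference operators do have interpolation [19, 20]. These languages are not regular in our sense, since an array cannot be replaced by an arbitrary term in its index.

Calvanese et al. [8] give counterexamples to uniform interpolation for integer arithmetic with uninterpreted functions. Theorem 11 settles the corresponding decision problem for PAID.

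**Conclusion.** Among regular fragments over the integers, closure under interpolation determines PAID uniquely. Admitting nonstandard models adds only the full logic. Any other first-order assertion language with interpolation must give up one of (R1)–(R3).

Two questions remain open. Condition (R2) is used only to find an *existential* formula that is not guardable, and we do not know whether it can be dropped. We have also not classified the regular fragments of QPA+UF that lack division.

## A Proof of Lemma 5: Simulating a Bounded Quantifier

### A.1 Witnesses

Take a member of $L$ that is not guardable, and a minimal subformula of it that is not guardable. This subformula begins with a quantifier and has a guardable body. By (R2), and after negating if necessary, we obtain an expressible formula

$$F=\exists x.\,\phi$$

that is not guardable, where $\phi$ is quantifier-free and may contain $\div$.

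We regard predicates as functions with values $0$ and $1$. Used as a term, $p(\bar t)$ means $\mathit{ite}(p(\bar t),1,0)$. We regard the constants and free variables of $F$ as functions without arguments. Let $h_1(\bar t_1),\dots,h_m(\bar t_m)$ be all the applications in $\phi$.

Consider tuples $w=(\bar a_1,b_1,\dots,\bar a_m,b_m)$, where the length of $\bar a_i$ is the arity of $h_i$. We call $\bar a_i(w)$ the *position* and $b_i(w)$ the *value* of entry $i$. A structure *realises* $w$ if it satisfies $h_i(\bar a_i(w))=b_i(w)$ for all $i$. Compatibility of two tuples is the Presburger condition

$$\mathit{Comp}(w,w')=\bigwedge_{i,l:\ h_i=h_l}\big(\bar a_i(w)\doteq\bar a_l(w')\to b_i(w)\doteq b_l(w')\big).$$

Form the conjunction of $\phi$ and the equations $\bar a_i\doteq\bar t_i$. Replace each outermost application by its value $b_i$, or by $b_i\doteq1$ for a predicate, and quantify $x$ existentially. Add the condition $b_i\in\{0,1\}$ for predicates, and add $\mathit{Comp}(w,w)$. Call the resulting QPA formula $W(w)$, and its solutions *witnesses*. By induction on terms, a structure satisfies $F$ exactly if it realises some witness.

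### A.2 Progressions of Witnesses

Let $r$ be an integer vector of the same length as $w$. Call entry $i$ *fixed* if $\bar a_i(r)=\bar0$, and *moving* otherwise. With a fresh constant $n$ and a tuple $u$ of fresh constants, define

$$\begin{aligned}P_r=\ &\neg F\ \wedge\bigwedge_{i\text{ fixed}}h_i(\bar a_i(u))\doteq b_i(u)\\ &\wedge\ \forall j,j'\in[0,n].\,\big(W(u+jr)\wedge\mathit{Comp}(u+jr,u+j'r)\big).\end{aligned}$$

**Lemma 12.** *There is an integer vector $r$ such that $P_r\wedge n\doteq k$ is satisfiable for every $k\in\mathbb N$, and such that $b_i(r)=0$ whenever entry $i$ is fixed or $h_i$ is a predicate.*

*Proof.* The proof has three steps.

*Step 1: an infinite sequence of witnesses.* We repeatedly choose a witness consistent with the values read so far, and then read the structure at its positions. Formally, suppose that tuples of terms $\tau_1,\dots,\tau_{t-1}$ have been defined. Put

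$$C_t(w)=W(w)\wedge\bigwedge_{s<t}\bigwedge_{i}\big(\bar a_i(w)\doteq\bar a_i(\tau_s)\to b_i(w)\doteq h_i(\bar a_i(\tau_s))\big),$$

and $E_t=\exists w.\,C_t(w)$. The formula $C_t$ is a QPA formula applied to $w$ and to finitely many quantifier-free terms not containing $w$. By (P1), $E_t$ is guardable. By (P2), there is a tuple $\tau_t$ of quantifier-free terms with $E_t\Rightarrow C_t(\tau_t)$. This completes the recursive definition.

A realised witness satisfies every $C_t$, so $F\Rightarrow E_{t+1}\Rightarrow E_t$. As $F$ is not guardable, each $E_t\wedge\neg F$ is satisfiable. By compactness there is a possibly nonstandard structure $M$ that satisfies $\neg F$, all $E_t$, and all sentences valid in the chosen semantics. Every sentence true in $M$ is then satisfiable in that semantics.

Let $w_t$ be the value of $\tau_t$ in $M$. Each $w_t$ is a witness, and

$$\text{if }s<t\text{ and }\bar a_i(w_s)=\bar a_i(w_t),\text{ then }b_i(w_t)=h_i^M(\bar a_i(w_t)).\tag{2}$$

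*Step 2: the direction.* By quantifier elimination, $W$ is a finite union of *cells*. A cell is given by inequalities $\lambda(w)\ge0$, with $\lambda$ an integer affine form, and by one congruence $w\equiv\rho\pmod\mu$. Pass to an infinite subsequence that lies in one cell.

Let $\Lambda$ be the finite set consisting of the forms $\lambda$ of this cell, the coordinates of $w$, and all differences of two coordinates, including the zero form. By Ramsey's theorem, pass to an infinite subsequence on which each form in $\Lambda$ is constant or strictly monotone. Then discard its first member. Let $\Lambda_0\subseteq\Lambda$ be the set of forms that are constant on the sequence, and write $\lambda^\circ$ for the linear part of $\lambda$.

Let $V$ be the space of rational vectors on which $\lambda^\circ$ vanishes for all $\lambda\in\Lambda_0$. If $\lambda\in\Lambda$ and $\lambda^\circ$ vanishes on $V$, then $\lambda^\circ$ is a rational combination of the linear parts of $\Lambda_0$. So $\lambda$ is constant on the sequence, that is, $\lambda\in\Lambda_0$. A rational vector space is not a finite union of proper subspaces. Hence there is an integer vector $r$ such that, for all $\lambda\in\Lambda$,

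$$\lambda^\circ(r)=0\iff\lambda\in\Lambda_0.$$

Multiply $r$ by a large multiple of $\mu$. We may then assume that $r\equiv0\pmod\mu$, and that

> $(*)$ each nonzero coordinate of $r$ exceeds, in absolute value, every standard integer that is the value of a form in $\Lambda_0$ on the sequence.

If entry $i$ is fixed, its position is constant on the sequence, including the discarded member. By (2), its value is that of $h_i^M$ at this position. So $b_i\in\Lambda_0$ and $b_i(r)=0$. If $h_i$ is a predicate, then $b_i$ takes at most two values, and again $b_i(r)=0$.

*Step 3: the starting point.* Fix $k\in\mathbb N$, and put $R=2k\cdot\max_{\lambda\in\Lambda}|\lambda^\circ(r)|$. A strictly monotone sequence meets $[-R,R]$ only finitely often. We may therefore choose a member $u$ of our sequence with $|\lambda(u)|>R$ for all $\lambda\in\Lambda\setminus\Lambda_0$. We show that $M$ satisfies $P_r$ for this $u$ and for $n=k$. The conjuncts on $F$ and on fixed entries have been established.

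Let $0\le j\le k$. For each inequality $\lambda\ge0$ of the cell, either $\lambda^\circ(r)=0$ or $\lambda(u)>R$. Hence $u+jr$ satisfies it. The congruence is preserved too, so $u+jr$ is a witness.

For compatibility, suppose that $h_i=h_l$ and $\bar a_i(u+jr)=\bar a_l(u+j'r)$, with $j,j'\in[0,k]$. If $j=j'$, the two values agree, because a witness is compatible with itself. So let $j\ne j'$, and let $a,a'$ be corresponding coordinates of $\bar a_i,\bar a_l$. The number

$$\beta=a(u)-a'(u)=j'a'(r)-j\,a(r)$$

is a standard integer with $|\beta|\le R$. By the choice of $u$, the form $a-a'$ lies in $\Lambda_0$. Hence $a(r)=a'(r)$ and $\beta=(j'-j)\,a(r)$. By $(*)$, this forces $a(r)=0$. As this holds for all coordinates, both entries are fixed. Their positions and values are then those of $u$, and the values agree because $u$ is a witness.

Thus $\exists u.\,P_r[n:=k]$ is true in $M$, and hence satisfiable in the chosen semantics. □

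### A.3 Writing Witnesses into the Structure

Take $r$ from Lem. 12 and put $P=P_r$. This gives Lem. 5(1). The last conjunct of $P$ is a QPA formula, so $P$ is expressible by (P1) and (R1).

For each moving entry $i$, choose a coordinate $a_i$ of its position with $d_i=a_i(r)\ne0$. Let $D$ be the product of the numbers $|d_i|$. For an argument tuple $\bar x$ of $h_i$, let $x_{(i)}$ be the component corresponding to $a_i$, and put

$$z_i(\bar x)=\tfrac D{d_i}\big(x_{(i)}-a_i(u)\big),\qquad \mathit{Hit}_i(\bar x)=\big(\exists j\in[0,n].\ \bar x\doteq\bar a_i(u+jr)\big)\wedge\neg q(z_i(\bar x)).$$

If $\bar x=\bar a_i(u+jr)$, then $z_i(\bar x)=Dj$. By (P1), $\mathit{Hit}_i$ is equivalent to a PA+UP formula.

For each symbol $h$ of $F$, define $h'(\bar x)$ by cases. If $\mathit{Hit}_i(\bar x)$ holds for some moving entry $i$ with $h_i=h$, take the least such $i$ and put

$$h'(\bar x)=b_i(u)+b_i(r)\cdot\big(z_i(\bar x)\div D\big).$$

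Otherwise put $h'(\bar x)=h(\bar x)$. Constants have no moving entries and are unchanged.

For a predicate $h$ we have $b_i(r)=0$, so $h'$ is given by a PA+UP formula. For a function $h$, it is a quantifier-free term with $\div$ and $\mathit{ite}$, which (R3) permits because PAID+UF $\preceq L$. Hence the formula $F'$, obtained from $F$ by replacing every $h$ by $h'$, is expressible. It remains to show that, in every model of $P$,

$$\neg F'\ \leftrightarrow\ \forall j\in[0,n].\,q(Dj).$$

If the right-hand side holds, no $\mathit{Hit}_i$ is ever true. Then $h'=h$ for all $h$, and $\neg F'$ follows from the conjunct $\neg F$ of $P$.

Conversely, suppose that $\neg q(Dj)$ for some $j\in[0,n]$. We show that the functions $h'$ realise the witness $w=u+jr$, so that $F'$ holds. Take an entry $i$ and put $\bar x=\bar a_i(w)$.

- Suppose that $\mathit{Hit}_l(\bar x)$ holds for some moving $l$ with $h_l=h_i$, and take the least one. Then $\bar x=\bar a_l(u+j'r)$ and $h_i'(\bar x)=b_l(u+j'r)$ for some $j'\in[0,n]$. By the conjunct $\mathit{Comp}$ of $P$, this value equals $b_i(w)$.
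- Otherwise entry $i$ is fixed, since $\mathit{Hit}_i(\bar x)$ would hold if it were moving. Then $h_i'(\bar x)=h_i(\bar a_i(u))=b_i(u)=b_i(w)$.

So $P\wedge\neg F'$ expresses the formula in Lem. 5(2). □

## B Proofs using Counter Machines

A counter machine has finitely many states and counters. Each transition changes the state and either increments a counter, decrements a nonzero counter, or tests a counter for zero.

Given $D>0$, choose distinct primes not dividing $D$: a prime $\pi_s$ for each state, a prime $\kappa_i$ for each counter, and a large prime $\theta$. Encode state $s$ with counter values $n_i$ at time $t$ by

$$D\cdot\pi_s\cdot\theta^t\cdot\prod_i\kappa_i^{n_i}.$$

The enabling condition of a transition $\tau$ is a Boolean combination $\delta_\tau(z)$ of divisibility atoms. The transition multiplies the code by a fixed rational $\rho_\tau$, and $\delta_\tau(z)$ implies that $\rho_\tau z$ is an integer. We choose $\theta$ so large that every $\rho_\tau>1$.

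Let $c_0$ be the initial code, and let $\mathit{Reach}$ be the set of reachable codes. Let $E$ be a positive common multiple of the numerators and denominators of all $\rho_\tau$, and write $Q(z)$ for $p(Ez)$. Then $Q(\rho_\tau z)$ and $Q(z/\rho_\tau)$ are atoms with integer coefficients. Inequalities are understood to be cleared of denominators.

### B.1 Proof of Theorem 9: Undecidability

Take $D$, $n$ and $P$ from Lem. 5, and let $p$ be fresh. Consider a deterministic machine that stops exactly when it enters the state *halt*. Put

$$\psi(z)=\ Q(z)\to\bigwedge_\tau\big(\delta_\tau(z)\to(\rho_\tau z\le n\wedge Q(\rho_\tau z))\big),$$

$$H=\ c_0\le n\wedge Q(c_0)\wedge P\wedge\forall j\in[0,n].\,\psi(Dj).$$

Since $L$ is effective and the formula of Lem. 5(2) is fixed, we can compute members of $L$ equivalent to $H$ and to $\neg H$. All codes are positive multiples of $D$. By induction along the run, every model of $H$ satisfies $z\le n$ and $Q(z)$ for all $z\in\mathit{Reach}$.

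In the standard semantics, it follows that $H$ is satisfiable only if $\mathit{Reach}$ is finite, that is, only if the machine halts. Conversely, if it halts, take $n=\max\mathit{Reach}$ and $p=E\cdot\mathit{Reach}$, and use Lem. 5(1). So $\neg H$ is valid exactly if the machine does not halt, which is not semi-decidable.

In the general semantics, add to $\psi(z)$ the conjunct $Q(z)\to\pi_{\mathit{halt}}\nmid z$. If the machine halts, $H$ is now unsatisfiable. If it does not, Lem. 5(1) and compactness give a model of $P$ in which $n$ exceeds all natural numbers. With $p=E\cdot\mathit{Reach}$ this is a model of $H$. So validity is undecidable. □

### B.2 Proof of Theorem 11: Uniform Interpolants

By (P3), the existence of a uniform interpolant is a $\Sigma^0_2$ property and does not depend on the semantics. We work over $\mathbb Z$.

Let $A$ have the restricted form in the theorem, and put $F=\exists c.A$. If $F$ is guardable, a PAID formula equivalent to it is a uniform interpolant, once any additional symbols have been replaced by $0$ or *true*. Conversely, a uniform interpolant implies $y\ge1$ and each of the formulae

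$$y\doteq k\ \to\ \bigvee_{i=1}^k A[c:=i]\qquad(k\ge1).$$

It is therefore equivalent to $F$.

For hardness we reduce from the $\Sigma^0_2$-complete problem of whether a program halts on only finitely many inputs [21]. Build a counter machine that guesses an input by repeated increments, and then runs the program deterministically. Encode it with $D=1$. The set

$$K=\{z\in\mathit{Reach}:\pi_{\mathit{halt}}\mid z\}$$

is finite exactly if the program halts on finitely many inputs.

Let $\gamma_\tau(c)$ be a quantifier-free formula saying that $c/\rho_\tau$ is an integer satisfying $\delta_\tau$. Put

$$\sigma(c)=\ Q(c)\to\Big(c\doteq c_0\vee\bigvee_\tau\big(\gamma_\tau(c)\wedge Q(c/\rho_\tau)\big)\Big),$$

$$A=\ 1\le c\le y\ \wedge\ \neg\big(\pi_{\mathit{halt}}\mid y\ \wedge\ Q(y)\ \wedge\ \sigma(c)\big).$$

For $y\ge1$, some interpretation of $p$ falsifies $F$ if and only if $y\in K$. Indeed, if $y\in K$, take $p=E\cdot\mathit{Reach}$. Conversely, if $F$ is false, induction on $c\in[1,y]$ shows that $Q(c)$ implies $c\in\mathit{Reach}$. Since $Q(y)$ holds and $\pi_{\mathit{halt}}\mid y$, we get $y\in K$.

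If $K$ is finite, with upper bound $k\ge1$, then $F$ is equivalent to $y>k\vee\bigvee_{i=1}^kA[c:=i]$. So $F$ is guardable.

Let $K$ be infinite, and suppose that $F$ is equivalent to a PAID+UP formula $G$ over $y$ and $p$. For each value of $y$, the formula $G$ reads $p$ at a set of positions that depends only on $y$ and has size bounded independently of $y$. Take a large $y\in K$ and $p=E\cdot\mathit{Reach}$, so that $F$ and $G$ are false. Only boundedly many $c$ have $Ec$ or some $Ec/\rho_\tau$ among the positions read. Choose any other $c\in[1,y]$ with $c\neq c_0$. Make $Q(c)$ true and all $Q(c/\rho_\tau)$ false, which is possible since $\rho_\tau>1$. Then $F$ becomes true while $G$ stays false, a contradiction. □

## C Proof of Theorem 10: The Fragments below PAID+UP

All formulae in this proof are guardable, so by (P3) we may check equivalences over $\mathbb Z$. Let $S$ be the set of primes $\pi$ for which $q(y\div\pi)$ is expressible in $L$. Repeated substitution gives PAID$_S$+UP $\preceq L$.

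For the converse, let $F(\bar y)$ be expressible, with $\bar y$ listing its $m$ constants and free variables. Write $F$ as a quantifier-free formula with $\div$. Split $\mathbb Z^m$ into residue classes on which all its terms are affine. Split further by the truth values of the arithmetic atoms and of the equalities between argument tuples. By (P1), this covers $\mathbb Z^m$ by finitely many linear sets

$$Y=y_0+\mathbb Ng_1+\dots+\mathbb Ng_s.$$

On each $Y$, the formula $F$ is a fixed Boolean function of atoms $p_l(\bar a_l(\bar y))$. Here the $\bar a_l$ are rational affine maps, and the pairs $(p_l,\bar a_l(\bar y))$ are distinct for every $\bar y\in Y$. We delete the atoms on which the Boolean function does not depend. Membership in $Y$ is expressible in PA, so it suffices to write the remaining arguments using only divisors composed of primes in $S$.

Fix $Y$, a remaining atom $l$, and a coordinate $a$ of $\bar a_l$, with linear part $a^\circ$. The lattice $\Gamma=\mathbb Z^m\cap\operatorname{span}_{\mathbb Q}(g_1,\dots,g_s)$ is a direct summand of $\mathbb Z^m$. Let $\alpha>0$ be the least integer with $\alpha a^\circ(\Gamma)\subseteq\mathbb Z$. Then $\alpha a^\circ$ agrees on $\Gamma$ with an integer linear form $\lambda$, and on $Y$ we have

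$$a(\bar y)=a(y_0)+\lambda(\bar y-y_0)\div\alpha.$$

We show that every prime $\pi\mid\alpha$ lies in $S$.

By minimality of $\alpha$, there is $g\in\Gamma$ with $\pi\nmid\lambda(g)$. After adding a large multiple of $\pi(g_1+\dots+g_s)$, we may assume that $g$ is a nonnegative rational combination of the $g_i$. Choose a positive multiple $\mu$ of $\pi$ with $\mu g\in\sum_i\mathbb Ng_i$. Choose also integers $e,e'$ with $e\lambda(g)+e'\pi=1$. For $z\in\mu\mathbb N$, the point $\bar y=y_0+zg$ lies in $Y$, and

$$z/\pi=e\,\tfrac\alpha\pi\big(a(\bar y)-a(y_0)\big)+e'z.\tag{3}$$

Choose truth values $v_{l'}$ for the atoms $l'\ne l$ so that the Boolean function equals atom $l$ or its negation. Let $v_l$ be the formula

$$q\big(e\tfrac\alpha\pi(x-a(y_0))+e'z\big),$$

where $x$ is the component of $\bar x$ corresponding to $a$. In $F$, substitute $y_0+zg$ for $\bar y$, and substitute for each predicate $p(\bar x)$ the formula

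$$\bigvee_{l':\ p_{l'}=p}\big(\bar x\doteq\bar a_{l'}(y_0+zg)\wedge v_{l'}\big).$$

After clearing denominators, these are PA+UP formulae. By (3), the result or its negation is an expressible formula that agrees with $q(z/\pi)$ for all $z\in\mu\mathbb N$.

Every integer $y$ can be written as $\varepsilon(z+\rho)$, with $\varepsilon=\pm1$, $z\in\mu\mathbb N$ and $0\le\rho<\mu$. Then $y\div\pi=\varepsilon z/\pi+(\varepsilon\rho)\div\pi$. For each of the finitely many pairs $(\varepsilon,\rho)$, substitute $\varepsilon y-\rho$ for $z$, and $q(\varepsilon x+(\varepsilon\rho)\div\pi)$ for $q(x)$. A quantifier-free case distinction on $y$ then expresses $q(y\div\pi)$. Thus $\pi\in S$, and $L\equiv$ PAID$_S$+UP.

For uniqueness, we argue as in [1, App. B]. Let $S$ be any set of primes and let $\pi\notin S$. In a PAID$_S$+UP formula with all constants other than $y$ set to $0$, every argument has the form $\gamma y+O(1)$, where the denominator of $\gamma$ is composed of primes in $S$. For large $y$, none of these arguments equals $y\div\pi$. So $q(y\div\pi)$ is not expressible in PAID$_S$+UP, and the fragment determines $S$. □
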